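# UNIVERSAL WEIGHTS AND THE DIMENSION THRESHOLD FOR GENERALISED BOOTSTRAP IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether exchangeable non-negative resampling weights, chosen without seeing the design, can consistently estimate the distribution of a least squares contrast for all designs with $n$ observations and $p$ parameters. We take a correctly specified model with i.i.d. errors having four moments. We admit every design and contrast for which deleting one observation inflates the variance by a factor $1+O(1/(n-p))$. We prove that such weights exist if and only if $(n-p)/(\log n)^2\to\infty$. The weights $U_i/(U_i+\sigma_n^2)$, with $U_i$ uniform and a suitable $\sigma_n\to0$, attain this threshold. If $p/n$ stays away from zero, every solution is asymptotically degenerate and has the same limiting shape as these weights.

*Key words and phrases*: Bootstrap, exchangeable weights, jackknife, leverage, dimension asymptotics.

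## 1. Introduction

Suppose that the data follow the linear model

$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_i\in\mathbb R^p$ are non-random, the errors are independent with mean zero, and $p=p_n<n$. Random regressors are handled by conditioning. Let $\hat\beta$ be the least squares estimator. The generalised bootstrap refits the model with exchangeable random weights to get $\hat\beta_B$. It then uses the conditional law of $\sigma_n^{-1}c^T(\hat\beta_B-\hat\beta)$ to estimate the law of $c^T(\hat\beta-\beta)$, where $\sigma_n$ measures the spread of the weights.

The classical results in increasing dimension require at least $p/n\to0$. See Bickel and Freedman (1983) for the residual bootstrap and Mammen (1993) for the paired and wild bootstraps. Chatterjee and Bose (2002) proposed to treat the weights as something to be chosen for their dimension asymptotics. They advocated asymptotically degenerate weights, that is $\sigma_n\to0$, as the way to reach the range $p/n\to0$.

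Beyond this range the picture has been mostly negative. El Karoui and Purdom (2018) showed that the paired bootstrap and the jackknife overestimate the variance when $p/n$ has a positive limit. Clarté *et al.* (2024) found related failures for regularised estimators. El Karoui and Purdom also gave weights that correct the expected bootstrap variance for a Gaussian design with a given ratio $p/n$. That correction depends on the law of the design, and they suggested that universal schemes may be hard to obtain.

We therefore ask: *for which $p$ is there one system of weights that serves all designs, and what must it look like?* Some restriction on the influence of single observations is unavoidable. We call a sequence of designs and contrasts regular if the largest relative increase in variance caused by one deletion has the smallest possible order, $1/(n-p)$. For i.i.d. errors with four moments our answers are as follows.

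1. Weights that are consistent for all regular sequences exist if and only if $(n-p)/(\log n)^2\to\infty$. The negative half covers all exchangeable non-negative weights and all non-random scale factors.
2. The positive half is attained by $w_i=U_i/(U_i+\sigma_n^2)$. For these weights we prove a finite sample bound for arbitrary designs, in which $p$ does not appear and leverages may be arbitrarily close to one. The bound has one extra term for heteroscedasticity.
3. If $\liminf p/n>0$, any solution has $\sigma_n\to0$, and its variance must come from weights spread uniformly between zero and the mean weight, in the sense of (3.4) below.

So the degeneracy recommended by Chatterjee and Bose becomes necessary in high dimension, while their fourth moment condition on the weights has to be given up.

The variance that our scheme reproduces is the leverage corrected estimator of Horn *et al.* (1975), called HC2 by MacKinnon and White (1985). Wu (1986) obtained it from resampling schemes built from the design matrix. Cattaneo *et al.* (2018) studied it with many regressors. Here it arises from i.i.d. weights that use no information about the design.

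## 2. The resampling technique

Let $X$ be the design matrix, assumed to have rank $p$. A *scheme* consists, for each $n$, of a constant $\sigma=\sigma_n>0$ and an exchangeable vector $w=(w_1,\dots,w_n)$ of non-negative weights, independent of the data. A scheme may depend on $n$ and $p$, but not otherwise on $X$ or $c$. We assume no moments of the weights and no relation between them and $\sigma$. With $W=\mathrm{diag}(w_i)$, put

$$\hat\beta_B=(X^TWX)^{-1}X^TWy .$$

If $X^TWX$ is singular, we use the weights $w_i+\epsilon$ and let $\epsilon\downarrow0$. The limit exists, because the estimator is rational in $\epsilon$ and, by the Cauchy–Binet formula, is a convex combination of the exact fits to subsets of $p$ observations. The paired, Bayesian and $m$ out of $n$ bootstraps and the delete-$d$ jackknives are all schemes in this sense.

We propose the weights

$$w_i=\frac{U_i}{U_i+\sigma^2},\qquad U_1,\dots,U_n\ \text{ i.i.d. uniform on }(0,1). \tag{2.1}$$

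As $\sigma\to0$ their mean tends to one and their variance is $\sigma^2(1+o(1))$, so $\sigma$ has its usual meaning.

A pair $(X,c)$ with $c\ne0$ is called a *problem*. We always scale $c$ so that $c^T(X^TX)^{-1}c=1$, and we write

$$a=X(X^TX)^{-1}c,\qquad H=(h_{ij})=X(X^TX)^{-1}X^T,\qquad M=I-H .$$

Also let $h_i=h_{ii}$, $m_i=1-h_i$ and $r=Me$. Thus $\|a\|=1$, $c^T(\hat\beta-\beta)=a^Te$, and $r$ is the vector of residuals.

Here is the motivation for (2.1). Changing the $i$-th weight alone from $1$ to $u$ changes the estimated contrast by

$$-a_ir_i\,\frac{1-u}{m_i+h_iu};$$

see Cook and Weisberg (1982). If these effects simply added up, the bootstrap variance would be about

$$\sum_i a_i^2r_i^2\int\frac{K(du)}{(m_i+h_iu)^2},\qquad K(du)=\sigma^{-2}(1-u)^2P(w_1\in du).$$

Small perturbations of all the weights put $K$ at $u=1$, and the integral is $1$. Outright deletions put $K$ at $u=0$, and the integral is $m_i^{-2}$. For equal error variances the correct factor is $m_i^{-1}$. The uniform law produces it for every leverage at once:

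$$\int_0^1\frac{du}{(m+(1-m)u)^2}=\frac1m,\qquad 0<m\le1. \tag{2.2}$$

For the weights (2.1), $K$ is Lebesgue measure on $(0,1/(1+\sigma^2))$.

## 3. Main results

Put $\delta_i=a_i^2/m_i$, with $\delta_i=0$ if $a_i=0$, and let $\delta=\max_i\delta_i$. When the errors have equal variances, deleting observation $i$ multiplies the variance of the estimated contrast by $1+\delta_i$. Since $\sum a_i^2=1$ and $\sum m_i=n-p$, we always have $\delta\ge1/(n-p)$. A sequence of problems is *regular* if $\delta=O(1/(n-p))$.

Let $\mathcal L^B$ and $P_B$ refer to the conditional law given the data, and let $d_\infty$ be the Kolmogorov distance. Set

$$D_n=d_\infty\Big(\mathcal L^B\big(\sigma^{-1}c^T(\hat\beta_B-\hat\beta)\big),\ \mathcal L\big(c^T(\hat\beta-\beta)\big)\Big).$$

A scheme is *universal* for $(p_n)$ if $D_n\to0$ in probability along every regular sequence of dimension $p_n$, whenever the errors are i.i.d. from a fixed non-degenerate law with mean zero and finite fourth moment.

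**THEOREM 3.1.** *Let $1\le p_n<n$. A universal scheme for $(p_n)$ exists if and only if*

$$\frac{n-p_n}{(\log n)^2}\to\infty . \tag{3.1}$$

*Under (3.1), the weights (2.1) with $\sigma^2=(n-p)^{-1/2}(\log n)^{-1}$ are universal. Condition (3.1) remains necessary if consistency is required only for $N(0,1)$ errors.*

Sufficiency follows from a bound that needs neither regularity nor identically distributed errors. Assume that

$$e_1,\dots,e_n\text{ are independent},\qquad Ee_i=0,\qquad \omega_i=Ee_i^2\ge1,\qquad Ee_i^4\le L, \tag{3.2}$$

and define

$$\Delta=\Big|\sum_{i\ne j}\delta_ih_{ij}^2(\omega_j-\omega_i)\Big|\le(\max_i\omega_i-\min_i\omega_i)\sum_ia_i^2h_i .$$

The inequality holds because $\sum_{j\ne i}h_{ij}^2=h_im_i$.

**THEOREM 3.2.** *Assume (3.2), and use the weights (2.1) with $0<\sigma\le1$. For all $n>p\ge1$ and every problem with $\delta<\infty$,*

$$ED_n\le C\Big\{\frac{\delta^{1/2}}{\sigma}+(\sigma\log n)^{2/3}+\Delta\Big\}, \tag{3.3}$$

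*where $C$ depends only on $L$.*

The next result shows that in high dimension the shape of the weights (2.1) is forced.

**THEOREM 3.3.** (a) *Suppose that $\liminf p/n>0$ and that a scheme is universal. Let $k=2\lfloor\min(p,n-p)/2\rfloor$, and let $\bar w$ be the mean of $w_1,\dots,w_k$. Then $\sigma\to0$, $k\sigma^2\to\infty$, $P(\bar w>0)\to1$, and*

$$\sup_{t\ge0}\Big|\frac1{k\sigma^2}\sum_{i=1}^k\Big(1-\frac{w_i}{\bar w}\Big)^2I\Big\{\frac{w_i}{\bar w}\le t\Big\}-\min(t,1)\Big|\to0\quad\text{in probability.} \tag{3.4}$$

(b) *Conversely, suppose that $\limsup p/n<1$. For each $n$ let the weights be i.i.d. and positive, with mean one and variance $\sigma^2$, where $n\sigma^2\to\infty$. Assume that, as $n$ varies, they are uniformly bounded and their reciprocals are uniformly integrable. If*

$$K_n(t)=\sigma^{-2}E\big[(1-w_1)^2I\{w_1\le t\}\big]\to\min(t,1)\quad\text{for all }t\ge0,$$

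*then the scheme is universal.*

Theorem 3.2 also gives consistency for a randomised regressor with arbitrary controls. Here the error variances may depend on the controls in any way allowed by (3.2).

**COROLLARY 3.1.** *Let $X=(v,Z)$, where $Z$ is any non-random $n\times(p-1)$ matrix of full column rank and $v=Z\gamma+\xi$. Let the $\xi_i$ be i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. Let the errors be independent of $\xi$ and satisfy (3.2) with $L$ fixed. Take the coefficient of $v$ as the contrast, and use (2.1) with $\sigma^2=(\log n)^{-3}$. If $(n-p)/(\log n)^4\to\infty$, then $D_n$, computed conditionally on $X$, tends to zero in probability.*

*Remark* 1. The choice $\sigma^2=(\log n)^{-3}$ does not involve even $p$. By (3.3) it is consistent for all homoscedastic models satisfying (3.2) with $\delta=o((\log n)^{-3})$. It stays consistent under heteroscedasticity if also $\sum a_i^2h_i\to0$. This holds for every regular sequence with $p/n\to0$, since $\sum a_i^2h_i\le\delta p$.

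*Remark* 2. If $\liminf p/n>0$, Theorem 3.3(a) excludes the familiar schemes. Paired and Bayesian bootstrap weights are not asymptotically degenerate, and jackknife weights take only two values, so no rescaling makes these universal. Next take weights with mean one, variance $\sigma^2\to0$ and $E(w_1-1)^4=O(\sigma^4)$, as in Chatterjee and Bose (2002). Only $O_P(k\sigma^4)$ of the first $k$ weights are at most $\bar w/2$, whereas (3.4) requires about $k\sigma^2$.

*Remark* 3. The threshold (3.1) is a property of exchangeable reweighting. For regular sequences with i.i.d. errors, the usual normal interval needs only $n-p\to\infty$. The logarithm appears because a design can replace a block of weights by its harmonic mean. Each doubling of the block lowers this mean by a relative amount of order at least $\sigma^2$. There is room for about $\log_2n$ doublings, while consistency allows a total drift of order $\sigma$. Hence $\sigma\log n$ must be bounded, although $(n-p)\sigma^2$ must diverge. We claim no such obstruction for a narrower class, such as Gaussian designs.

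*Remark* 4. Unlike Mammen (1993) and Chatterjee and Bose (2002), we assume that the mean in (1.1) is correctly specified. Also, $\Delta$ is the absolute bias of HC2, which need not vanish under general heteroscedasticity with many regressors (Cattaneo *et al.* (2018)). We do not claim consistency when it fails to vanish.

## 4. Proofs

We first state three lemmas and deduce the results of Section 3 from them. The lemmas are proved at the end.

For positive weights and a problem with $\delta<\infty$, put $d_i=(1-w_i)/(m_i+h_iw_i)$ if $a_i\neq0$, and $d_i=0$ otherwise.

**LEMMA 4.1.** *Assume (3.2), $\delta<\infty$ and $0<\sigma\le1$. Let the weights be i.i.d. with values in $(0,\kappa]$, where $\kappa\ge1$. Define*

$$R_1=\sigma^{-2}\sum_ia_i^2(Ed_i)^2,\qquad R_2=\sum_ia_i^2\,\big|\sigma^{-2}m_iEd_i^2-1\big|,$$

$$R_3=\inf_{\eta\ge0}\Big\{nP(w_1\le\eta)+E\Big[\frac{(1-w_1)^2}{w_1}I\{w_1>\eta\}\Big]\Big\}.$$

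*Then $ED_n\le C\{\delta^{1/2}/\sigma+R_1^{1/2}+R_2+R_3^{1/3}+\Delta\}$, where $C$ depends only on $L$ and $\kappa$.*

**LEMMA 4.2.** *Let $n-p\to\infty$, and suppose that $D_n\to0$ in probability along every regular sequence when the errors are $N(0,1)$. Then the following holds whenever the constants $\epsilon_n>0$ tend to zero fast enough.*

*Let $k\le n-p$ be even, with $\liminf k/(n-p)>0$. Let $I_1,\dots,I_k$ be non-random, disjoint, non-empty subsets of $\{1,\dots,n\}$ of total size at most $p$. Let $u_g$ be the harmonic mean of the numbers $w_i+\epsilon_n$, $i\in I_g$, and let $\bar u=k^{-1}\sum u_g$. Then*

$$\frac1k\sum_{g=1}^k\Big(\frac{u_g}{\bar u}-1\Big)^2=\sigma^2(1+o_P(1)), \tag{4.1}$$

*and, for every rational $z\in[1,2]$,*

$$\frac2k\sum_{g=1}^{k/2}\frac{z\,(u_{2g-1}-u_{2g})^2}{(u_{2g-1}+zu_{2g})^2}=\sigma^2(1+o_P(1)). \tag{4.2}$$

**LEMMA 4.3.** *Let $k\to\infty$ through even values. Let $u_1,\dots,u_k$ be positive and exchangeable, and suppose that they satisfy (4.1), and (4.2) for every rational $z\in[1,2]$. Then $\sigma\to0$, $k\sigma^2\to\infty$, and (3.4) holds with $u_i/\bar u$ in place of $w_i/\bar w$.*

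We use the following fact twice. Suppose that exactly $N$ of the exchangeable variables $u_1,\dots,u_k$ fall in a given set. Given $N$, the expected number of pairs $(u_{2g-1},u_{2g})$ with both members in that set is $N(N-1)/(2(k-1))\le N^2/(2k)$. Hence

$$N=O_P(b_n)\quad\Longrightarrow\quad\text{the number of such pairs is }O_P(b_n^2/k). \tag{4.3}$$

**PROOF OF THEOREM 3.2.** Write $s=\sigma^2$. We may assume that $\delta\le s$ and $\sigma\log n\le1$, since otherwise (3.3) is trivial. For $a_i\ne0$ we have $d_i=s/(U_i+sm_i)$, so that

$$Ed_i=s\log\Big(1+\frac1{sm_i}\Big),\qquad m_iEd_i^2=\frac{s}{1+sm_i}.$$

Thus $R_2\le s$. Next, $1/(sm_i)=\delta_i/(sa_i^2)\le a_i^{-2}$, and $x\mapsto\log^2(3+x)$ is concave on $[0,\infty)$. By Jensen's inequality,

$$R_1\le s\sum_{a_i\ne0}a_i^2\log^2(3+a_i^{-2})\le s\log^2(3+n).$$

Finally take $\eta=1/(n+1)$. Then $w_1\le\eta$ means $U_1\le s/n$, and

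$$R_3\le s+\int_{s/n}^1\frac{s^2\,du}{u(u+s)}\le s\{1+\log(n+1)\}.$$

Lemma 4.1 with $\kappa=1$ gives (3.3). □

**PROOF OF THEOREM 3.1.** Under (3.1), the stated choice of $\sigma$ makes both $\delta/\sigma^2$ and $(\sigma\log n)^2$ of order $(n-p)^{-1/2}\log n\to0$ along a regular sequence. For i.i.d. errors $\Delta=0$, and (3.2) holds after rescaling. So sufficiency follows from Theorem 3.2.

For necessity, suppose that a scheme is consistent along all regular sequences with $N(0,1)$ errors, and that (3.1) fails. A problem with $\delta=1/(n-p)$ exists for every $n>p$: estimate the common mean of $n-p+1$ observations, and give each other observation its own parameter. A regular subsequence can therefore be completed to a regular sequence, and we may argue along subsequences.

First suppose that $n-p$ is constant along a subsequence. The bootstrap law depends on the data only through $r$, and halving $r$ scales this law by $1/2$. Let $A$ be the set of residual vectors for which $D_n<\frac13d_\infty(N(0,1),N(0,1/4))$. Then $r$ and $r/2$ cannot both belong to $A$. But $r$ is standard normal on a space of dimension $n-p$, so a comparison of densities gives

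$$P(r/2\notin A)\le2^{n-p}P(r\notin A)\to0.$$

This is a contradiction.

We may thus assume that $n-p\to\infty$ and $n-p=O((\log n)^2)$. Replace $w_i$ by $w_i+\epsilon_n$ as in Lemma 4.2. Put $k=2\lfloor(n-p)/4\rfloor$. Lemmas 4.2 and 4.3, applied to $k$ singletons, give

$$\sigma\to0,\qquad k\sigma^2\to\infty. \tag{4.4}$$

Let $J$ be the largest integer with $k(1+2^J)\le p$, so that $J\sim\log_2n$. We shall prove that $J\sigma=O(1)$. With (4.4) this yields $k/J^2\to\infty$, which contradicts $k=O((\log n)^2)$.

*Step 1: a dyadic family of blocks.* Reserve $k$ indices outside $\{1,\dots,k2^J\}$, and divide all weights by the mean of the reserved ones. The first $k2^J$ weights remain exchangeable, and (4.1) and (4.2) are unaffected.

For $0\le j\le J$, cut $\{1,\dots,k2^J\}$ into consecutive blocks of size $2^j$. Group these blocks of level $j$ into $2^{J-j}$ *batches* of $k$ consecutive blocks. Put $F(u)=u/(1+u)$. A batch whose blocks have harmonic means $u_1,\dots,u_k$ is called *good* if

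$$\frac1k\sum_{g=1}^k(u_g-1)^2\le5\sigma^2\quad\text{and}\quad\frac2k\sum_{g=1}^{k/2}\{F(u_{2g-1})-F(u_{2g})\}^2\ge\frac{\sigma^2}{50}. \tag{4.5}$$

*Step 2: each batch is good with probability tending to one, uniformly over all batches and levels.* It is enough to treat an arbitrary non-random sequence of batches. Let $u_{k+1},\dots,u_{2k}$ be the reserved weights, and let $\bar u$ be the mean of all $2k$ numbers. Lemma 4.2 applies to these $2k$ blocks and gives

$$S=\sum_{g=1}^{2k}(u_g-\bar u)^2=2k\sigma^2\bar u^2(1+o_P(1)).$$

The reserved weights have mean one, so $k(1-\bar u)^2\le\sum_{g>k}(u_g-\bar u)^2$. It follows that $\bar u\to1$ in probability, and that

$$\sum_{g\le k}(u_g-1)^2\le2\sum_{g\le k}(u_g-\bar u)^2+2k(1-\bar u)^2\le2S=4k\sigma^2(1+o_P(1)).$$

This gives the first inequality in (4.5).

In particular, only $O_P(k\sigma^2)$ of $u_1,\dots,u_k$ lie outside $[1/2,3/2]$. By (4.3), only $O_P(k\sigma^4)$ pairs have both members outside. Now apply (4.2) to the batch with $z=1$. Each summand is at most one, so these pairs contribute $o_P(\sigma^2)$. Any other pair $(u,u')$ satisfies $(1+u)(1+u')\le5(u+u')$, and hence

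$$\{F(u)-F(u')\}^2=\frac{(u-u')^2}{(1+u)^2(1+u')^2}\ge\frac1{25}\,\frac{(u-u')^2}{(u+u')^2}.$$

The second inequality in (4.5) follows.

*Step 3: the drift.* Let $\Psi_j$ be the average of $F$ over the harmonic means of all blocks of level $j$. Suppose that a block of level $j+1$ has harmonic mean $u''$, and that its two halves have harmonic means $u$ and $u'$. Since $1/F(u)=1+1/u$, the number $F(u'')$ is the harmonic mean of $F(u)$ and $F(u')$. Therefore

$$\frac{F(u)+F(u')}2-F(u'')=\frac{\{F(u)-F(u')\}^2}{2\{F(u)+F(u')\}}\ge\frac{\{F(u)-F(u')\}^2}4 .$$

If $\pi_j$ is the proportion of good batches at level $j$, this shows that $\Psi_j-\Psi_{j+1}\ge\pi_j\sigma^2/200$. By Step 2, $J^{-1}\sum_{j<J}\pi_j\to1$ in mean. Hence

$$\Psi_0-\Psi_J\ge(1-o_P(1))\,J\sigma^2/200. \tag{4.6}$$

On the other hand $|F(u)-1/2|\le|u-1|/2$, so the average of $F$ over a good batch is within $2\sigma$ of $1/2$. Level $J$ has just one batch, so $\Psi_J=1/2+O_P(\sigma)$.

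Given the unordered values of the first $k2^J$ weights, the first batch of level $0$ is a simple random sample of size $k$ from them. Its average of $F$ thus differs from $\Psi_0$ by $O_P(k^{-1/2})$, which is $o_P(\sigma)$ by (4.4). So $\Psi_0=1/2+O_P(\sigma)$ as well. Comparison with (4.6) gives $J\sigma=O(1)$, as required. □

**PROOF OF THEOREM 3.3.** (a) By Theorem 3.1, $n-p\to\infty$. Also $k\le\min(p,n-p)$ and $\liminf k/(n-p)>0$. Lemmas 4.2 and 4.3 with $I_g=\{g\}$ show that $\sigma\to0$, that $k\sigma^2\to\infty$, and that (3.4) holds for the weights $w_i+\epsilon_n$.

On $\{\bar w=0\}$ the left side of (4.1) vanishes, so $P(\bar w=0)\to0$. The normalised sum in (3.4) is the distribution function of a finite random measure. Assertion (3.4) is equivalent to weak convergence of this measure, in probability, to the uniform law. For fixed $n$, on $\{\bar w>0\}$, the measure formed from $w_i+\epsilon$ converges weakly to the one formed from $w_i$ as $\epsilon\downarrow0$. Taking $\epsilon_n$ small enough therefore gives (3.4) for the original weights.

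(b) Since the limit is continuous, $\zeta_n=\sup_t|K_n(t)-\min(t,1)|\to0$. For each $t<1$,

$$\sigma^{-2}\ge\int_{[0,t]}(1-u)^{-2}\,dK_n(u)\to\frac t{1-t},$$

so $\sigma\to0$. Hence $w_1\to1$ in probability. Boundedness and uniform integrability give $\theta_n=E[(1-w_1)^2/w_1]\to0$, and $R_3\le\theta_n$.

Along a regular sequence $n\delta=O(1)$. For $a_i\ne0$, the function $u\mapsto m_i^2/(m_i+h_iu)^2$ is monotone with values in $[0,1]$, and its $K_n$-integral is $\sigma^{-2}m_i^2Ed_i^2$. Integration by parts and (2.2) give $|\sigma^{-2}m_i^2Ed_i^2-m_i|\le\zeta_n$. Thus $R_2\le n\delta\zeta_n\to0$.

Since $E(1-w_i)=0$, we also have, for $a_i\ne0$,

$$0\le Ed_i=E\,\frac{h_i(1-w_i)^2}{m_i+h_iw_i}\le\min(\sigma^2/m_i,\ \theta_n).$$

Hence $R_1\le n\delta\theta_n\to0$. Finally $\delta/\sigma^2\to0$ and $\Delta=0$, so Lemma 4.1 completes the proof. □

**PROOF OF COROLLARY 3.1.** Let $Q$ be the projection onto the orthogonal complement of the columns of $Z$. Its rank is $\ell=n-p+1$. For non-random symmetric $\Gamma$ of bounded norm, $\xi^TQ\Gamma Q\xi$ has mean $\mathrm{tr}(Q\Gamma)$ and variance $O(\ell)$. In particular $\|Q\xi\|^2/\ell\to1$ in probability, so $X$ has full rank with probability tending to one. On that event $a=Q\xi/\|Q\xi\|$ and $M=Q-aa^T$, and we get

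$$a^T\Gamma a=\mathrm{tr}(Q\Gamma)/\ell+o_P(1). \tag{4.7}$$

Indices with $Q_{ii}=0$ have $a_i=0$ and may be ignored. For the others, the variables $(Q\xi)_i/Q_{ii}^{1/2}$ are uniformly sub-Gaussian. Hence $\max_ia_i^2/Q_{ii}=O_P(\ell^{-1}\log n)$. Since $m_i=Q_{ii}-a_i^2$, we have $\delta_i=(1+o_P(1))a_i^2/Q_{ii}$ uniformly in $i$. In particular $\delta=o_P(\sigma^2)$.

Let $\Omega=\mathrm{diag}(\omega_i)$ and $\Lambda=\mathrm{diag}(\delta_i)$. Then $\Delta=|\mathrm{tr}(\Lambda M\Omega M)-a^T\Omega a|$. The matrix $M\Omega M-Q\Omega Q$ has bounded norm and rank at most two. Therefore

$$\mathrm{tr}(\Lambda M\Omega M)=\mathrm{tr}(\Lambda Q\Omega Q)+O(\delta)=a^T\Gamma a+o_P(1),\qquad\Gamma=\mathrm{diag}\big((Q\Omega Q)_{ii}/Q_{ii}\big).$$

This $\Gamma$ has bounded norm, and $\mathrm{tr}(Q\Gamma)=\mathrm{tr}(Q\Omega)$. So $\Delta\to0$ in probability by (4.7). Now apply Theorem 3.2 conditionally on $X$. □

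In the remaining proofs, $a_w=WX(X^TWX)^{-1}c$ for positive weights, and $a_w$ is the limit described in Section 2 otherwise. Then

$$c^T(\hat\beta_B-\hat\beta)=(a_w-a)^Te.$$

For positive weights, $a_w$ is the minimiser of $\sum b_i^2/w_i$ subject to $X^Tb=c$.

**PROOF OF LEMMA 4.1.** We may assume that each of the five terms in the bound is at most one.

*Step 1: a deterministic inequality.* Put

$$g=(a_id_i)_{i\le n},\qquad f_i=\sum_{j\ne i}h_{ij}g_j,\qquad \rho=a-Mg-a_w .$$

We have $(Hg)_i=h_ig_i+f_i$ and $(Mg)_i=m_ig_i-f_i$. Also $(m_i+h_iw_i)g_i=(1-w_i)a_i$. Together these give

$$a-Mg=W(a+Hg)+(I-W)f .$$

Both $a+Hg$ and $W^{-1}a_w$ lie in the column space of $X$, while $X^T\rho=0$. Hence $\rho^TW^{-1}\rho=\rho^TW^{-1}(I-W)f$. By the Cauchy–Schwarz inequality,

$$\|\rho\|^2\le\kappa\,\rho^TW^{-1}\rho\le\kappa\sum_i\frac{(1-w_i)^2}{w_i}\,f_i^2 . \tag{4.8}$$

*Step 2: the remainder.* The matrices $H$ and $\mathrm{diag}(h_i)$ both lie between $0$ and $I$, so their difference has norm at most one. Using also $\sum_{i\neq j}h_{ij}^2=h_jm_j$, we get

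$$\sum_iEf_i^2\le\sum_ja_j^2h_jm_j\mathrm{Var}(d_j)+\|Eg\|^2\le\sigma^2(1+R_2+R_1)\le3\sigma^2 .$$

The variable $f_i$ is independent of $w_i$. So (4.8) gives, for every $\eta\ge0$,

$$E\big[\|\rho\|^2I\{\min_iw_i>\eta\}\big]\le3\kappa\sigma^2E\Big[\frac{(1-w_1)^2}{w_1}I\{w_1>\eta\}\Big].$$

Now $\rho$ is independent of $e$, and $\omega_i\le L^{1/2}$. By Chebyshev's inequality under the joint law of weights and errors,

$$P(|\rho^Te|>\epsilon\sigma)\le CR_3/\epsilon^2,\qquad0<\epsilon\le1. \tag{4.9}$$

*Step 3: the linear term.* We can write $\sigma^{-1}c^T(\hat\beta_B-\hat\beta)=T+T_0-\sigma^{-1}\rho^Te$, where

$$T=-\sigma^{-1}\sum_ia_ir_i(d_i-Ed_i),\qquad T_0=-\sigma^{-1}(Eg)^TMe .$$

The term $T_0$ depends on the data only, and $ET_0^2\le CR_1$. Given the data, $T$ is a sum of independent centred variables with total variance $V=\sigma^{-2}\sum a_i^2r_i^2\,\mathrm{Var}(d_i)$.

Let $\hat V=\sum\delta_ir_i^2$ and $\tau^2=\sum a_i^2\omega_i\ge1$. Since $Er_i^2=\sum_jM_{ij}^2\omega_j$ and $\sum_jM_{ij}^2=m_i$,

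$$E|V-\hat V|\le C(R_1+R_2),\qquad|E\hat V-\tau^2|=\Delta .$$

Moreover $\hat V=e^TAe$ with $A=M\,\mathrm{diag}(\delta_i)M$. Here $0\le A\le\delta I$ and $\mathrm{tr}A=1$, so $\mathrm{Var}(\hat V)\le2L\,\mathrm{tr}A^2\le2L\delta$. Altogether,

$$E|V-\tau^2|\le C(R_1+R_2+\delta^{1/2})+\Delta. \tag{4.10}$$

Let $S_3$ be the sum of the conditional third absolute moments of the summands of $T$. For $a_i\neq0$ we have $|d_i|\le\kappa/m_i$. Also $Er_i^4\le3Lm_i^2$, so $E|r_i|^3\le Cm_i^{3/2}$. Hence

$$ES_3\le C\sigma^{-3}\sum_i\delta_i^{1/2}a_i^2m_iEd_i^2\le C\delta^{1/2}/\sigma. \tag{4.11}$$

*Step 4: conclusion.* On $\{V\ge1/2\}$, the Berry–Esseen theorem and a comparison of normal laws give

$$d_\infty\big(\mathcal L^B(T+T_0),N(0,\tau^2)\big)\le C(S_3+|T_0|+|V-\tau^2|).$$

On $\{V<1/2\}$ the same bound is trivial, since $\tau^2\ge1$. Including the remainder adds at most $C\epsilon+P_B(|\rho^Te|>\epsilon\sigma)$ to the right side. The Berry–Esseen theorem also gives

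$$d_\infty\big(\mathcal L(a^Te),N(0,\tau^2)\big)\le C\sum|a_i|^3\le C\delta^{1/2}.$$

Take expectations, use (4.9)–(4.11), and let $\epsilon$ tend to $R_3^{1/3}$. □

**PROOF OF LEMMA 4.2.** *Step 1: a consequence of consistency.* Along a regular sequence with $N(0,1)$ errors, bounded convergence shows that the unconditional law of $\sigma^{-1}(a_w-a)^Te$ tends to $N(0,1)$. Given $w$, this variable is $N(0,R)$ with $R=\|a_w-a\|^2/\sigma^2$. Thus $E\exp(-\theta R)\to\exp(-\theta)$ for all $\theta>0$. By the continuity theorem for Laplace transforms,

$$\|a_w-a\|^2=\sigma^2(1+o_P(1)). \tag{4.12}$$

For each $n$ we use only finitely many problems below: one for each choice of $k$, of the blocks, and of a small problem from Step 3 in which $z$ has denominator at most $n$. Take $\epsilon_n$ so small that, for each of these problems, adding $\epsilon_n$ to all weights changes $a_w$ by at most $\sigma/n$ in norm, with probability at least $1-1/n$. Then (4.12) holds for the shifted weights along every regular sequence of these problems. From now on $w$ denotes the shifted weights.

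*Step 2: embedding a small problem.* Let $(X_0,c_0)$ be a problem with $k$ observations and $q<k$ parameters, and denote its associated quantities by $a^0$, $M^0$ and $m^0_g$. Relabel the observations so that the blocks fill $\{1,\dots,N\}$, where $N\le p$.

Let $G$ be the $N\times k$ matrix whose $g$-th column is $|I_g|^{-1/2}$ times the indicator of $I_g$. Complete it to an orthogonal matrix $(G,G_\perp)$, and set

$$X=\begin{pmatrix}GX_0&G_\perp&0\\0&0&X_1\end{pmatrix},\qquad c=\begin{pmatrix}c_0\\0\\0\end{pmatrix}.$$

Here $X_1$ is an $(n-N)\times(p-N+k-q)$ matrix of full column rank. It exists because $N\le p$ and $k\le n-p$. Then $X$ is $n\times p$ and has rank $p$.

The constraint $X^Tb=c$ says that the first $N$ coordinates of $b$ equal $Gb^0$ with $X_0^Tb^0=c_0$, and that the remaining ones lie in the kernel of $X_1^T$. For such $b$,

$$\sum_{i\le N}b_i^2/w_i=\sum_{g\le k}(b_g^0)^2/u_g .$$

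By the minimising property, $a_w=(Ga^0_u,0)$ and $a=(Ga^0,0)$, where $a_u^0$ belongs to the small problem with weights $u_1,\dots,u_k$. Thus $\|a_w-a\|=\|a_u^0-a^0\|$.

On the first $N$ coordinates, $M=GM^0G^T$. So for $i\in I_g$ we have $a_i^2=(a_g^0)^2/|I_g|$ and $m_i=m_g^0/|I_g|$. The two problems therefore have the same value of $\delta$.

*Step 3: two small problems.* First let $X_0$ be a single column of ones. Then $\delta=1/(k-1)$, and $\|a_u^0-a^0\|^2$ is the left side of (4.1).

Next let $X_0$ be block diagonal with $k/2$ blocks equal to the column $(1,z^{1/2})^T$, and let $c_0$ have equal positive entries. Then $\delta=2z/k$. The coordinates of $a_u^0$ on the $g$-th pair are

$$\Big\{\frac{2(1+z)}k\Big\}^{1/2}\frac{(u_{2g-1},\ z^{1/2}u_{2g})}{u_{2g-1}+zu_{2g}} .$$

Subtracting their values at equal weights shows that $\|a_u^0-a^0\|^2$ is the left side of (4.2).

Both embedded sequences are regular, so (4.12) gives (4.1) and (4.2). □

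**PROOF OF LEMMA 4.3.** Dividing by $\bar u$ preserves exchangeability, so assume that $\bar u=1$. Put $\lambda_g=u_{2g}/(u_{2g-1}+u_{2g})$. Let $\nu_n$ be the random measure on $[0,1]$ that places mass $2(1-2\lambda_g)^2/(k\sigma^2)$ at $\lambda_g$, for each $g\le k/2$. With $\theta=z-1$, relation (4.2) reads

$$\int\frac{\nu_n(d\lambda)}{(1+\theta\lambda)^2}\to\frac1{1+\theta}\quad\text{in probability, for rational }\theta\in[0,1].$$

Every subsequence has a further subsequence along which all these limits hold almost surely. The case $\theta=0$ bounds the total mass. Any weak limit point $\nu$ satisfies the limiting identity for all $\theta\in[0,1)$. Comparing power series gives $\int\lambda^j\,d\nu=1/(j+1)$ for all $j\ge0$. Hence $\nu_n$ converges weakly, in probability, to the uniform law on $[0,1]$.

For $x>0$ write $x^*=\min(x,1/x)$. For $0<t<1$, let $P_n(t)$ be the number of pairs with $(u_{2g}/u_{2g-1})^*\le t$. These are the pairs with $\min(\lambda_g,1-\lambda_g)\le t/(1+t)$. The convergence of $\nu_n$ therefore gives

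$$\frac{P_n(t)}{k\sigma^2}\to\int_0^{t/(1+t)}\frac{d\lambda}{(1-2\lambda)^2}=\frac t{1-t}\quad\text{in probability.} \tag{4.13}$$

The left side is at most $1/(2\sigma^2)$, and $t$ may be arbitrarily close to one. So $\sigma\to0$.

With probability tending to one, $\nu_n$ charges $[0,1/4]$, and then it has an atom of mass at least $1/(2k\sigma^2)$. The limit of $\nu_n$ has no atoms, so $k\sigma^2\to\infty$.

We now pass from ratios to single weights. Put $\epsilon=\sigma^{1/4}$, and call $u_i$ exceptional if $|u_i-1|>\epsilon$. By (4.1) there are $O_P(k\sigma^{3/2})$ exceptional values. By (4.3), only $O_P(k\sigma^3)=o_P(k\sigma^2)$ pairs consist of two of them. If $u'$ is not exceptional, then $(u')^*\ge1-\epsilon$, and

$$(1-\epsilon)u^*\le(u/u')^*\le u^*/(1-\epsilon)\qquad\text{for all }u>0 .$$

Let $N_n(t)=\#\{i:u_i^*\le t\}$. For fixed $t<1$ it follows that

$$P_n((1-\epsilon)t)-o_P(k\sigma^2)\le N_n(t)\le P_n(t/(1-\epsilon))+o_P(k\sigma^2).$$

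The limit in (4.13) is continuous and $P_n$ is monotone. Hence $N_n(t)/(k\sigma^2)\to t/(1-t)$ in probability. Integrating $(1-x)^2$ against these distribution functions gives

$$\frac1{k\sigma^2}\sum_i(1-u_i^*)^2I\{u_i^*\le t\}\to t\quad\text{in probability},\qquad0<t<1. \tag{4.14}$$

It remains to show that weights above one play no part. We have $(1-u^*)^2\le(1-u)^2$ for all $u>0$. Comparing (4.1) with (4.14) for $t$ close to one, we find that

$$\frac1{k\sigma^2}\sum_i\big\{(1-u_i)^2-(1-u_i^*)^2\big\}\to0\quad\text{in probability.}$$

When $u_i\ge1/t$, the term in braces is at least $(1-t^2)(1-u_i)^2$. Such indices therefore contribute $o_P(1)$ to (4.14), which becomes

$$\frac1{k\sigma^2}\sum_i(1-u_i)^2I\{u_i\le t\}\to t\quad\text{in probability},\qquad0<t<1 .$$

The left side is non-decreasing in $t$, and its total mass tends to one by (4.1). So it converges to $\min(t,1)$ uniformly over $t\ge0$, in probability. This is (3.4). □
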